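# Escaping from Moderately Constrained Saddles by Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avdiukhin and Yaroslavtsev showed that stochastic gradients suffice to find an approximate second-order stationary point of a smooth function on $\mathbb R^d$ under $k$ linear inequalities, in time polynomial in $d$ and $2^k$. We give a short proof of their theorem with the same complexity bounds. Our algorithm minimizes a quadratic in one variable along $\tilde O(d)$ explicit lines per face of the feasible set. One elementary lemma shows that some line contains a good step. This lemma replaces the case analysis, polynomial root finding, random perturbations and feasibility corrections of the original proof.

## 1 Introduction

Without constraints, noisy gradient methods escape from saddle points in polynomial time [GHJY15]. Linear inequalities make the task harder: deciding whether a quadratic form takes a negative value on the nonnegative orthant is already NP-hard [MK87]. Avdiukhin and Yaroslavtsev [AY22] proved that the exponential cost can be confined to the number of inequalities. The purpose of this paper is to give a simpler proof of that result.

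Throughout, $f\colon\mathbb R^d\to\mathbb R$ is to be minimized over $S=\{x \mid Ax\le b\}$, where $A$ has $k$ rows. We use the assumptions and the notion of stationarity of [AY22].

**Assumption 1 (Smoothness).** On $\mathbb R^d$, the gradient of $f$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.

**Definition 1.1 (Approximate SOSP).** Let $r=(\delta/\rho)^{1/3}$. We call $x\in S$ a *$\delta$-second-order stationary point* ($\delta$-SOSP) if $f(y)\ge f(x)-\delta$ for every $y\in S$ with $\|y-x\|\le r$.

### 1.1 Our Contribution

The algorithm sees $f$ only through the following oracle.

**Assumption 2 (Stochastic gradients).** A query at $x\in\mathbb R^d$ returns a fresh random vector $g(x)$ with $\mathbb E\,g(x)=\nabla f(x)$ and $\mathbb E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.

We work in real arithmetic, counting square roots and Gaussian samples as single operations.

**Theorem 1.2.** *Let Assumptions 1 and 2 hold, let $x_0\in S$, and suppose that $\Delta=f(x_0)-\inf_S f$ is finite. Let $0<\delta\le\Delta$ and $0<\xi<1$. With probability at least $1-\xi$, Algorithm 2 returns a $\delta$-SOSP using*
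$$
\tilde O\!\left(\frac{\Delta}{\delta}\Big(d+\frac{d^2\sigma^2}{\rho^{2/3}\delta^{4/3}}\Big)\right)
$$
*oracle calls, each of whose answers is added to a running sum, and $\tilde O\big(\frac{\Delta}{\delta}\,d^3\,2^k\big)$ other operations.*

If $\delta>\Delta$, then $x_0$ is already a $\delta$-SOSP. The main theorem of [AY22] treats $\rho$ as a constant and is stated in two forms. Theorem 1.2 gives the oracle bounds of both, and their time bounds follow as well.

- If a call and its accumulation cost $O(d)$, the time is $\tilde O\big(\frac\Delta\delta d^3(2^k+\sigma^2/\delta^{4/3})\big)$. This is [AY22, Theorem 3.1].
- If they count as one step, the time is $\tilde O\big(\frac\Delta\delta(d^32^k+d^2\sigma^2/\delta^{4/3})\big)$. For bounded $f$ this is [AY22, Theorem 1.5], whose time and oracle bounds have the same stochastic term.

The algorithm needs no function values and no knowledge of $L$ or $\Delta$.

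### 1.2 Related Work

**Constrained saddle points.** The proof in [AY22] minimizes a quadratic model over the feasible part of a ball, one face at a time. On each face it separates three cases: a large gradient, a minimizer inside the ball, and a minimizer on the sphere. The last case requires the roots of a polynomial of degree $2d$. Random perturbation makes the resulting points stable under errors in the roots, and a projection restores feasibility. For other notions of stationarity, see [MOJ18, NLR18]. The recent work [KPP26] tests curvature only on the null space of the active constraints. It allows arbitrarily many constraints when the Hessian has at most one negative eigenvalue.

**Quadratic subproblems.** Face enumeration solves the trust-region problem with a fixed number of linear inequalities [HS13, BM14]. The closest work to our subproblem is that of Hsia, Sheu and Yuan [HSY14], who replace the ball by a quartic regularizer. These algorithms solve the subproblem to optimality. They must handle a possible sphere of global minimizers, and locate the local non-global minimizer described by Martínez [Mar94]. Our proof needs neither step.

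**Ideas we reuse.** From [AY22] we keep the outer descent loop, face enumeration, and finite differences of median-of-means estimates. Their warm-up for a homogeneous quadratic on a cone [AY22, Section 2 and Appendix B] argues that a low-valued arc cannot cross a smaller face, allowing a small loss per constraint. We extend that argument to the general problem.

Regularizing a model to obtain an upper bound follows [NP06]. The bound on the second eigenvalue in Lemma 2.3 is known [Mar94; HSY14, Lemma 3]. Completing a shifted Newton step along a bottom eigenvector, and identity (3) below, come from Moré and Sorensen [MS83]. Random orthogonal directions have been used for finite differences before, for example in [FW22].

### 1.3 Technical overview

**Quadratic case (Section 2).** We add to the quadratic model a quartic regularizer whose weight increases slightly with the dimension of the face. Consider the best point over all faces. It satisfies a shifted Newton equation, and we round the shift up to a coarse grid. All coordinates except the one along the bottom eigenvector then shrink. We enlarge that one coordinate to keep the norm fixed.

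The key observation is that the model barely increases during this motion, however far the point travels. The point therefore cannot reach a smaller face, where the lower weight would make it better than the optimum. So it stays feasible, and it ends on a line that the algorithm searches.

**General case (Section 3).** We build a quadratic model whose error is bounded everywhere by the same quartic. Each call to the quadratic algorithm then either decreases $f$ by $\Omega(\delta)$ or certifies a $\delta$-SOSP.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. As in [AY22], $\tilde O$ suppresses polylogarithmic factors in the parameters, including $1/\xi$. Three standard facts are collected in Appendix A.

## 2 Quadratic Case

Let $P\subseteq\mathbb R^d$ be a polyhedron that contains $0$ and is given by $k$ inequalities. For a vector $v$ and a symmetric matrix $M$, put
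$$
q(h)=v^\top h+\tfrac12h^\top Mh,\qquad W(h)=(1+\|h\|^2)^2 .
$$
In Section 3 the model $q$ will have error at most $W/10$, which explains the next definition.

**Definition 2.1 (Safe step).** A point $h\in P$ is a *safe step* if $q(h)+\frac1{10}W(h)\le-\frac1{35}$.

> **Algorithm 1.** LineEscape$(q,P)$
>
> **Parameters:** $\varepsilon=\frac1{300d}$, $\;K=1+\|M\|_F$, and $a_n=\frac18+4\varepsilon n$ for $0\le n\le d$.
>
> Let $P'=\{h\in P\mid v^\top h\ge-K\}$. For a set $I$ of inequalities of $P'$, let $F_I$ be the affine subspace on which they all hold with equality, with $F_\emptyset=\mathbb R^d$.
>
> For every $I$ with $|I|\le d$ and $F_I\neq\emptyset$, put $n=\dim F_I$ and do the following.
>
> 1. Compute the point $p\in F_I$ nearest to $0$. Using Fact A.1, find $Q\in\mathbb R^{d\times n}$ with orthonormal columns and $\lambda_1\le\dots\le\lambda_n$ such that $F_I=p+Q\mathbb R^n$ and $\|Q^\top MQ-\operatorname{diag}(\lambda_i)\|\le\varepsilon$.
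> 2. Put $w=Q^\top(v+Mp)$ and $q_I(p+Qy)=q(p)+\sum_{i}\big(\frac12\lambda_iy_i^2+w_iy_i\big)$.
> 3. For $s=(1+\varepsilon),(1+\varepsilon)^2,\dots$ up to $9K$, put $\mu=4a_ns$. If $\lambda_i+\mu>0$ for all $i\ge2$, form the line (a point if $n=0$)
> $$\ell=\Big\{p+Qy \;\Big|\; y_i=-\frac{w_i}{\lambda_i+\mu}\ \text{ for }2\le i\le n\Big\}.$$
> If the segment $\{h\in\ell\cap P'\mid 1+\|h\|^2\le s\}$ is nonempty, minimize $q_I$ on it. **Return** the minimizer if it is a safe step.
>
> If no safe step was found, **return** $\bot$.

**Theorem 2.2 (Quadratic escape).** *Algorithm 1 uses $O(d^32^k\log(2dK))$ operations. If some $h_0\in P$ satisfies $\|h_0\|\le1$ and $q(h_0)\le-\frac35$, then it returns a safe step.*

The following lemma describes what happens when the shift $\mu$ is rounded up. It assumes nothing about eigenvalue gaps or the linear term.

**Lemma 2.3.** *Let $\psi(y)=\sum_{i=1}^n(\frac12\lambda_iy_i^2+w_iy_i)$ with $\lambda_1\le\dots\le\lambda_n$. Let $a,c>0$, and let $z$ be a local minimizer of $\psi(y)+a(c+\|y\|^2)^2$ on $\mathbb R^n$. Let $\mu=4a(c+\|z\|^2)+\tau$ with $\tau>0$. Then $\lambda_i+\mu>0$ for all $i\ge2$. Moreover, there is a continuous path $y(t)$, $0\le t\le1$, from $z$ to a point with $y_i(1)=-w_i/(\lambda_i+\mu)$ for all $i\ge2$, along which*
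$$
\|y(t)\|=\|z\|\qquad\text{and}\qquad \psi(y(t))\le\psi(z)+\tau\|z\|^2 .
$$

*Proof.* If $n\le1$, take the constant path. Otherwise put $\alpha_i=\lambda_i+\mu-\tau$. The first- and second-order conditions at $z$ are
$$
w_i=-\alpha_iz_i,\qquad \operatorname{diag}(\alpha_i)+8a\,zz^\top\succeq0. \tag{1}
$$
Some nonzero vector supported on the first two coordinates is orthogonal to $z$. Testing the second condition on it gives $\alpha_2\ge0$. Hence $\lambda_i+\mu=\alpha_i+\tau>0$ for $i\ge2$.

Define
$$
y_i(t)=\Big(1-\frac{t\tau}{\alpha_i+\tau}\Big)z_i\quad(i\ge2),\qquad 
y_1(t)=\pm\Big(z_1^2+\sum_{i\ge2}\big(z_i^2-y_i(t)^2\big)\Big)^{1/2},
$$
where the sign is that of $z_1$, and is $+$ if $z_1=0$. Since $|y_i(t)|\le|z_i|$ for $i\ge2$, the path is well defined. It has constant norm and starts at $z$. By (1), it ends with $y_i(1)=\alpha_iz_i/(\alpha_i+\tau)=-w_i/(\lambda_i+\mu)$ for $i\ge 2$.

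Write $y=y(t)$. Since $y_1z_1\ge z_1^2$, we have $(y_1-z_1)^2\le y_1^2-z_1^2=\sum_{i\ge2}(z_i^2-y_i^2)$. Also $\alpha_1\le\alpha_2$ and $0\le\alpha_2\le\alpha_i$ for $i\ge2$, so
$$
\alpha_1(y_1-z_1)^2\le\sum_{i\ge2}\alpha_i(z_i^2-y_i^2). \tag{2}
$$
Because $\|y\|=\|z\|$, replacing every $\lambda_i$ by $\alpha_i$ leaves $\psi(y)-\psi(z)$ unchanged. Completing the square with (1) gives
$$
\psi(y)-\psi(z)=\frac12\sum_{i=1}^n\alpha_i(y_i-z_i)^2. \tag{3}
$$
Substituting (2) into (3), we obtain
$$
\psi(y)-\psi(z)\le\sum_{i\ge2}\alpha_iz_i(z_i-y_i)=t\tau\sum_{i\ge2}\frac{\alpha_i}{\alpha_i+\tau}\,z_i^2\le\tau\|z\|^2. \qquad\blacksquare
$$

*Proof of Theorem 2.2.* We may assume that $h_0\in P'$. Otherwise, scale $h_0$ toward $0$ until $v^\top h_0=-K$. It stays in $P$ and in the unit ball, and now $q(h_0)\le-K+\frac12\|M\|\le-1$.

In Step 1 we have $Q^\top p=0$, so $\|p+Qy\|^2=\|p\|^2+\|y\|^2$. Hence
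$$
|q_I-q|\le\varepsilon W\quad\text{on }F_I. \tag{4}
$$

**Choosing a face.** Over all sets $I$ enumerated by the algorithm and all $h\in P'\cap F_I$, minimize
$$
\Phi(I,h)=q_I(h)+a_{\dim F_I}W(h).
$$
The minimum is attained, because there are finitely many $I$ and each $\Phi(I,\cdot)$ is continuous and coercive on a closed set. Fix a minimizing pair $(I,h_*)$ with value $\Phi_*$. Put $n=\dim F_I$ and $s_*=1+\|h_*\|^2$. Since $a_d+\varepsilon\le\frac17$,
$$
\Phi_*\le\Phi(\emptyset,h_0)\le q(h_0)+\tfrac17W(h_0)\le-\tfrac35+\tfrac47=-\tfrac1{35}. \tag{5}
$$
As $h_*\in P'$, we have $q(h_*)\ge-Ks_*$, and so $0>\Phi_*\ge-Ks_*+(\frac18-\varepsilon)s_*^2$. It follows that $(1+\varepsilon)s_*\le9K$. The grid in Step 3 therefore contains a value $s$ with $s_*<s\le(1+\varepsilon)s_*$. We show that the pair $(I,s)$ yields a safe step.

**Staying feasible.** Let
$$
\Gamma=\{h\in F_I \mid \|h\|=\|h_*\|,\ q_I(h)\le q_I(h_*)+\varepsilon s_*^2\}.
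$$
We claim that $\Gamma$ does not meet the boundary of $P'\cap F_I$, taken in the space $F_I$. A boundary point $h$ belongs to $P'$ and makes tight some inequality that is not tight on all of $F_I$. Thus $h\in F_J$ for some $J$ with $\dim F_J=n-1$. After dropping redundant equations, $|J|\le d$. If $h$ were in $\Gamma$, then (4) for $I$ and $J$ would give
$$
\Phi(J,h)\le q_I(h)+(2\varepsilon+a_{n-1})s_*^2\le q_I(h_*)+(a_n-\varepsilon)s_*^2<\Phi_* .
$$
This contradiction proves the claim.

In particular, $h_*=p+Qz$ is an interior point of $P'\cap F_I$ in $F_I$, so it is a local minimizer of $\Phi(I,\cdot)$ on $F_I$. Apply Lemma 2.3 with
$$
a=a_n,\qquad c=1+\|p\|^2,\qquad \tau=4a_n(s-s_*)\in(0,\varepsilon s_*].
$$
Then $\mu=4a_ns$, so Step 3 forms the line $\ell$, and the path $p+Qy(t)$ ends at a point $h'\in\ell$. Since $\tau\|z\|^2\le\varepsilon s_*^2$, the path lies in $\Gamma$. It starts in $P'\cap F_I$ and never meets the boundary of that set. Hence $h'\in P'$.

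**The line search succeeds.** The segment searched for $(I,s)$ contains $h'$. Its minimizer $\hat h$ therefore satisfies $q_I(\hat h)\le q_I(h_*)+\varepsilon s_*^2$ and $W(\hat h)\le s^2$. By (4) and $\varepsilon\le\frac1{300}$,
$$
q(\hat h)+\tfrac1{10}W(\hat h)\le q_I(h_*)+\Big(\varepsilon+\big(\tfrac1{10}+\varepsilon\big)(1+\varepsilon)^2\Big)s_*^2\le q_I(h_*)+\tfrac18s_*^2\le\Phi_* .
$$
By (5), $\hat h$ is a safe step.

**Running time.** Let $m=k+1$ be the number of inequalities of $P'$. For each $I$, Steps 1 and 2 take $O(d^3\log(2dK))$ operations by Gram–Schmidt and Fact A.1. Step 3 tries $O(d\log(2K))$ values of $s$. Each takes $O(d^2+md)$ operations to form the line, intersect it with $m$ halfspaces and a ball, and minimize a quadratic on an interval. Finally,
$$
m\sum_{j\le d}\binom mj\le\sum_{j\le d}(j+1)\binom{m+1}{j+1}\le(d+1)2^{m+1}.
$$
The total is therefore $\sum_{j\le d}\binom mj\cdot O\big((d^3+md^2)\log(2dK)\big)=O(d^32^k\log(2dK))$. $\blacksquare$

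## 3 Main result

Replace $f(x)$ by $f(rx)/\delta$ and $S$ by $S/r$, where $r=(\delta/\rho)^{1/3}$. This changes the parameters as follows:
$$
(\delta,\ \rho,\ L,\ \Delta,\ \sigma^2)\ \longmapsto\ \Big(1,\ 1,\ \frac{Lr^2}{\delta},\ \frac\Delta\delta,\ \frac{\sigma^2}{\rho^{2/3}\delta^{4/3}}\Big). \tag{6}
$$
A point $x$ is a $1$-SOSP of the new problem exactly when $rx$ is a $\delta$-SOSP of the old one. From now on, $\delta=\rho=1$.

> **Algorithm 2.** Finding an approximate SOSP
>
> Start from $x=x_0$. For $j=1,2,\dots$:
>
> 1. Build the model $q$ of Lemma 3.1 at $x$, with failure probability $\beta=\xi/(2j^2)$.
> 2. Run LineEscape$(q,\,S-x)$. If it returns a step $h$, set $x\gets x+h$. Otherwise **return** $x$.

### 3.1 Quadratic approximation

**Lemma 3.1.** *Given $x$ and $\beta\in(0,\frac12]$, one can compute a vector $v$ and a symmetric matrix $M$ such that, with probability at least $1-\beta$,*
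$$
\|v-\nabla f(x)\|\le\tfrac1{100},\qquad\|M-\nabla^2f(x)\|\le\tfrac1{20}.
$$
*This takes $\tilde O(d+d^2\sigma^2)$ oracle calls, each added to a running sum, and $\tilde O(d^3)$ other operations. When the two bounds hold, the model $q(h)=v^\top h+\frac12h^\top Mh$ satisfies*
$$
|f(x+h)-f(x)-q(h)|\le\tfrac1{10}W(h)\quad\text{for all }h\in\mathbb R^d. \tag{7}
$$

*Proof.* Let $H=\nabla^2f(x)$ and $\theta=c_0/\sqrt{\log(2/\beta)}$, where $c_0\le\frac1{25}$ is a small absolute constant. Draw a uniform rotation $U\in SO(d)$ with columns $u_i$, by orthonormalizing a Gaussian matrix and negating one column if necessary.

By Fact A.2, with probability at least $1-\beta/2$ we obtain estimates $v$ of $\nabla f(x)$ and $g_i^\pm$ of $\nabla f(x\pm\theta u_i)$, all with error at most $\theta/(100\sqrt d)$. Let $G$ have columns $(g_i^+-g_i^-)/(2\theta)$, and let $M$ be the symmetric part of $GU^\top$. Each of the $2d+1$ estimates uses $\tilde O(1+d\sigma^2)$ calls, so the cost is as stated.

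Let $E(U)$ be the matrix with columns $e(u_i)$, where
$$
e(u)=\frac{\nabla f(x+\theta u)-\nabla f(x-\theta u)}{2\theta}-Hu .
$$
Every column of $G-HU-E(U)$ has norm at most $1/(100\sqrt d)$. Hence
$$
\|M-H\|\le\|G-HU\|\le\|E(U)\|+\tfrac1{100},
$$
and it suffices to show that $\|E(U)\|\le\frac1{25}$ with probability at least $1-\beta/2$.

The map $e$ is odd. Its Jacobian is $\frac12\big(\nabla^2f(x+\theta u)+\nabla^2f(x-\theta u)\big)-H$, so $e$ is $\theta$-Lipschitz on the unit ball. For $d=1$ this gives $\|E(U)\|\le\theta\le\frac1{25}$. For $d\ge2$, each $u_i$ is uniform on the sphere, so $\mathbb E\,E(U)=0$. For fixed unit vectors $y,z$, the function $U\mapsto y^\top E(U)z$ is $\theta$-Lipschitz in the Frobenius norm. Fact A.3 and a union bound over pairs of net points give
$$
\Pr\big[\|E(U)\|>\tfrac1{25}\big]\le2\cdot81^d\exp\!\Big(-\frac{c_1d}{2500\,\theta^2}\Big)\le\frac\beta2
$$
when $c_0$ is small enough.

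To prove (7), put $t=\|h\|$. By Taylor's theorem, the left side is at most $\frac t{100}+\frac{t^2}{40}+\frac{t^3}6$. Since $W(h)\ge\max(2t,4t^2,2t^3)$, this is at most $(\frac1{200}+\frac1{160}+\frac1{12})W(h)\le\frac1{10}W(h)$. $\blacksquare$

**Remark 3.2.** The random rotation serves only to save a factor of $d$ in the stochastic term. With the standard basis and $\theta=1/(25\sqrt d)$, the bound $\|E\|\le\sqrt d\,\theta=\frac1{25}$ is immediate. This gives the $\tilde O(d+d^3\sigma^2)$ calls per iteration of [AY22, Theorem 3.1] without Fact A.3.

### 3.2 Proof of Theorem 1.2

Since $\sum_j\xi/(2j^2)<\xi$, with probability at least $1-\xi$ every model built by Algorithm 2 satisfies the bounds of Lemma 3.1. Assume that this happens.

If LineEscape returns $h$, then $x+h\in S$. By (7) and Definition 2.1,
$$
f(x+h)\le f(x)+q(h)+\tfrac1{10}W(h)\le f(x)-\tfrac1{35}.
$$
So the algorithm stops within $35\Delta+1$ iterations.

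If LineEscape returns $\bot$, Theorem 2.2 shows that $q(h)>-\frac35$ whenever $x+h\in S$ and $\|h\|\le1$. For all such $h$, (7) gives
$$
f(x+h)-f(x)>-\tfrac35-\tfrac4{10}=-1.
$$
Thus the returned point is a $1$-SOSP.

In every iteration $K\le1+\sqrt d\,(L+1)$. Each iteration therefore uses $\tilde O(d+d^2\sigma^2)$ oracle calls and $\tilde O(d^32^k)$ other operations. Undoing the scaling (6) gives the stated bounds. $\blacksquare$

## 4 Conclusion

Escaping from a constrained saddle does not require locating a minimizer of the model. It is enough to know its face and to know its shift within a factor of $1+O(1/d)$, after which a line search finds a feasible descent step. This gives one answer to the question in the conclusion of [AY22] about a simpler algorithm for the general case. Our algorithm still forms an approximate Hessian, and it would be interesting to obtain the same bounds without storing one.

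## A Standard Facts

**Fact A.1 (Jacobi's method; see [GVL13, Section 8.5]).** *Given a symmetric $B\in\mathbb R^{n\times n}$ and $\varepsilon>0$, one can find an orthogonal $R$ and a diagonal $\Lambda$ with $\|R^\top BR-\Lambda\|\le\varepsilon$ in $O(n^3\log(2+\|B\|_F/\varepsilon))$ operations.*

*Proof.* Maintain the sum of squared off-diagonal entries in each row, and let $\omega$ be the total of these sums. Choose a row $i$ with the largest sum, and in it an off-diagonal entry $B_{ij}$ of largest magnitude. Then $B_{ij}^2\ge\omega/n^2$.

Conjugating by the plane rotation that zeroes $B_{ij}$ decreases $\omega$ by $2B_{ij}^2$, and changes only the sums of rows $i$ and $j$. Each step, including the update of $R$, therefore costs $O(n)$. After $O(n^2\log(2+\|B\|_F/\varepsilon))$ steps we have $\omega\le\varepsilon^2$, and we take $\Lambda$ to be the current diagonal. $\blacksquare$

**Fact A.2 (Median of means).** *Under Assumption 2, $O\big((1+\sigma^2/\eta^2)\log(2d/\beta)\big)$ oracle calls suffice to estimate $\nabla f(x)$ within $\eta$ with probability at least $1-\beta$.*

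*Proof.* Let $\sigma_i^2$ be the variance of the $i$-th coordinate of $g(x)$, so that $\sum_i\sigma_i^2\le\sigma^2$. Average $N=1+\lceil4\sigma^2/\eta^2\rceil$ samples. By Chebyshev's inequality, the error in coordinate $i$ exceeds $2\sigma_i/\sqrt N$ with probability at most $\frac14$.

Take the coordinate-wise median of $T$ independent averages, with $T$ odd. By Hoeffding's inequality, this probability drops to at most $e^{-T/8}$. For $T\ge8\log(d/\beta)$, all coordinates meet their bounds with probability at least $1-\beta$. The squared error is then at most $4\sigma^2/N\le\eta^2$. $\blacksquare$

**Fact A.3 (Concentration and nets [Ver18, Theorem 5.2.7, Corollary 4.2.13 and Section 4.4.1]).**

1. *There is an absolute constant $c_1>0$ with the following property. If $U$ is uniform on $SO(d)$ and $\phi\colon SO(d)\to\mathbb R$ is $\theta$-Lipschitz in the Frobenius norm, then $\Pr[|\phi(U)-\mathbb E\phi(U)|>t]\le2\exp(-c_1dt^2/\theta^2)$ for all $t>0$.*
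2. *There is a set $\mathcal N$ of at most $9^d$ unit vectors in $\mathbb R^d$ such that $\|E\|\le2\max_{y,z\in\mathcal N}y^\top Ez$ for every $E\in\mathbb R^{d\times d}$.*
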